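# Version-Space Prediction from Unanimity Tests and One Known Concept

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirsh, Mishra and Pitt proved that version-space prediction is tractable exactly when the consistency problem is. This paper shows that a much weaker ability is already equivalent to both. A *unanimity test* reports whether the concepts in a nonempty version space agree on a point. It does not say which label they give, and it need not detect an empty version space. For every class containing one known, efficiently evaluable concept, an efficient unanimity test yields efficient prediction and consistency algorithms.

We also determine the black-box cost of this reduction. For $m$ consistent examples and VC-dimension $d$, with $7\le d\le m$, one prediction takes $\Theta(d\log(2m/d))$ tests with randomization and $\Theta(\min\{m,2^d\}+d\log(2m/d))$ tests without it. Finally, given $d$ and a bound $h$ on the Helly number, a randomized algorithm that never errs needs tests only on samples of $O(dh\log h)$ examples. A lower bound shows that this size is nearly optimal.

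## 1 Introduction

A version space is the set of concepts in a class that fit the training data (Mitchell 1982). It labels a new point "+" or "−" when all its members agree, answers "?" when they do not, and answers "∅" when it has collapsed, that is, has no members. Hirsh, Mishra and Pitt (1997, Theorem 3.1; see also 2004) proved that this classification is efficiently computable if and only if one can efficiently decide whether some concept fits a given sample. We call this the HMP theorem. One direction makes two consistency calls, each containing the whole sample. The other reads consistency off the answer "∅".

Later work has drawn further consequences from consistency and optimization oracles. Vadhan (2017) and Daskalakis and Golowich (2024) obtain PAC learners from yes/no consistency answers, and Attias, Hanneke and Ramaswami (2025) obtain online learners. Balcan et al. (2022) compute a noise-tolerant classification from an error minimizer. These results start from an oracle at least as strong as consistency. They do not address how little one can assume.

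Many uses of version spaces turn on a single bit. A selective sampler requests a label exactly when the version space is divided (Cohn, Atlas & Ladner 1994). A reliable classifier must abstain in the same situation (Rivest & Sloan 1988; El-Yaniv & Wiener 2010). The data in these settings are consistent, so collapse never occurs. One might therefore hope to compute this bit even for classes whose consistency problem is hard.

We show that this is impossible once a single efficiently evaluable concept of the class is known. The concept need not fit the data. For instance, the empty concept will do. We strengthen the HMP theorem in three ways.

1. **One bit suffices.** For every nonempty class, consistency is tractable if and only if one can efficiently test unanimity and efficiently find *some* realizable labeling of unlabeled points (Theorem 3.1). Neither condition can be dropped unless P = NP.
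2. **Few tests suffice.** Given such a labeling, we determine the randomized and deterministic numbers of tests needed to classify a point from a consistent sample. For VC-dimension at least 7 the bounds are tight up to constant factors (Theorems 3.2 and 5.1).
3. **Small samples suffice.** Given bounds $d$ and $h$ on the VC-dimension and Helly number, a randomized algorithm can replace the two large HMP calls by a near-linear number of calls of size $O(dh\log h)$ (Theorem 3.3). Any black-box reduction making $Q$ calls needs size at least $d(h-1)/(4\ln 3Q)-d/2$ (Theorem 5.2). A logarithmic gap remains here.

Avoiding the answer "∅" is easy, since examples can be inserted one at a time. The difficulty is the missing label. When the version space is unanimous on the next example, that example is either redundant or fatal, and the test does not say which. We resolve this by reversing training labels one at a time, in a way that preserves consistency. Each reversal either reverses the unknown prediction or produces a configuration in which one more test reveals it. Walking toward the known concept gives the equivalence. Walking toward a labeling that *no* concept realizes gives the optimal number of tests.

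To our knowledge these reductions and lower bounds are new, but several ingredients are borrowed. Single-label reversals are the edges of the one-inclusion graph (Haussler, Littlestone & Warmuth 1994). Proposition 3.3 is a standard conflict-extraction search, as in Junker (2004). Theorem 3.3 uses the reweighting method of Clarkson (1995) and Brönnimann and Goodrich (1995). Its closest predecessor in learning is the protocol of Kane et al. (2019), in which two parties who know the class decide consistency by exchanging $\tilde O(dh^2\log m)$ examples. Those methods use explicit solutions of subproblems or, in Gärtner et al. (2008), a violation test with additional structure. Our algorithm receives only yes/no consistency answers.

Section 3 proves the equivalence and the upper bounds. Section 4 extends the equivalence to other operations. Section 5 gives the classes that prove the lower bounds.

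## 2 Definitions and Notation

A concept is a subset of a space $X$ of points, and a concept class $C$ is a nonempty set of concepts. An *example* is a pair $e=(u,y)$ with $u\in X$ and $y\in\{+,-\}$. Its reversal is $\bar e=(u,-y)$. A *sample* is a finite set of examples. We write $S+e$ and $S-e$ for insertion and deletion, and $S^e=S-e+\bar e$.

The version space $C_S$ consists of the concepts in $C$ that agree with $S$. The sample is *consistent* if $C_S\neq\emptyset$. A consistent sample $S$ *forces* a point $x$ if all members of $C_S$ give $x$ the same label, which we denote by $S(x)$. If a subsample of a consistent sample forces $x$, then the whole sample forces $x$ with the same label. Define

$$
\mathrm{classify}(S,x)=\begin{cases}\emptyset&\text{if $S$ is inconsistent,}\\ S(x)&\text{if $S$ is consistent and forces $x$,}\\ ?&\text{otherwise.}\end{cases}
$$

"Efficient" means polynomial in the length of the input.

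**Definition 2.1** $C$ is *efficiently version-space predictable* if classify is efficiently computable. The *consistency problem* for $C$ asks whether a given sample is consistent.

**Definition 2.2** A *unanimity test* for $C$ takes a sample $S$ and a point $x$ and returns one bit. If $S$ is consistent, the bit says whether $S$ forces $x$. Otherwise either answer is allowed.

**Definition 2.3** A *labeler* for $C$ takes a finite set of points and returns some consistent labeling of them.

A class has an efficient labeler whenever it contains a known concept that can be evaluated efficiently. When we count tests or calls, the algorithm sees $C$ only through the stated subroutines. A *zero-error* algorithm is a randomized algorithm whose answer is always correct.

The *Helly number* of $C$ is the least $h$ such that every inconsistent sample has an inconsistent subsample of at most $h$ examples. Kane et al. (2019) call it the coVC dimension. We use two standard facts about a set family of VC-dimension at most $d$, where $d\ge1$.

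- **Sauer's lemma** (Sauer 1972). The family induces at most $(3k/d)^d$ labelings on $k\ge d$ points.
- **The net theorem** (Haussler & Welzl 1987; Blumer et al. 1989). Fix a finitely supported distribution and $0<\eta\le1/2$. With probability at least $3/4$, a sample of $O((d/\eta)\log(1/\eta))$ independent draws meets every member of the family that has mass greater than $\eta$.

Logarithms are to base 2, except for $\ln$.

## 3 Unanimity, Consistency and Version-Space Predictability

Fix the point $x$ to be classified. If $x$ occurs in a consistent sample, its label can be read off, so we assume that it does not. To *test* a sample means to ask whether it forces $x$. If $T$ forces $x$, an example $e\in T$ is *essential* in $T$ when $T-e$ does not force $x$.

The reductions rest on two local rules.

**Proposition 3.1** *Let $T$ be consistent and force $x$, and let $e=(u,y)\in T$.*

1. *If $e$ is essential, then $T^e$ is consistent. If moreover $T^e$ forces $x$, then $T^e(x)=-T(x)$.*
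2. *If $T^e$ is consistent and does not force $x$, then $W=T-e+(x,+)$ is consistent, and $T(x)=-$ if and only if $W$ forces $u$.*

**Proof:** For part 1, some concept agrees with $T-e$ and gives $x$ the label $-T(x)$. It cannot agree with $T$, so it agrees with $T^e$. Both claims follow.

For part 2, some concept agrees with $T^e$ and labels $x$ positive. It belongs to $C_W$ and gives $u$ the label $-y$. Hence $W$ forces $u$ exactly when no member of $C_W$ gives $u$ the label $y$. This says that no member of $C_T$ labels $x$ positive. ∎

In the situation of part 2 we call the pair $(T,T^e)$ a *break*. At a break, one further unanimity test reveals $T(x)$.

**Proposition 3.2** *If $T$ is consistent and forces $x$, then $T(x)$ can be computed with one labeler call and at most $2|T|+1$ tests. All tested samples are consistent and have at most $|T|$ examples.*

**Proof:** Obtain a consistent labeling $c_0$ of $x$ and the points of $T$. Process in turn each example $e$ that disagrees with $c_0$, starting with a test of $T-e$.

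- If $T-e$ forces $x$, replace $T$ by $T-e$. The forced label is unchanged.
- Otherwise $T^e$ is consistent by Proposition 3.1, so test it. If it forces $x$, replace $T$ by $T^e$ and record that the forced label has been reversed.
- If $T^e$ does not force $x$, we have a break. Find the current forced label and stop.

If no break occurs, the final sample forces $x$ and agrees with $c_0$, so its forced label is $c_0(x)$. In either case the number of recorded reversals gives the original label. ∎

**Theorem 3.1** *For every concept class $C$ the following are equivalent.*

1. *$C$ has an efficient unanimity test and an efficient labeler.*
2. *The consistency problem for $C$ is efficiently solvable.*
3. *$C$ is efficiently version-space predictable.*

**Proof:** The equivalence of 2 and 3 is the HMP theorem.

(1 ⇒ 2) Begin with the empty sample $T$ and insert the given examples one at a time. Suppose that $T$ is consistent and the next example is $(u,y)$. If $T$ does not force $u$, then $T+(u,y)$ is consistent. If it does, compute $T(u)$ by Proposition 3.2. The enlarged sample is then consistent exactly when $T(u)=y$. For $m$ examples this takes $O(m^2)$ tests, on samples of at most $m$ examples, and at most $m$ labeler calls.

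(2 ⇒ 1) A consistent $S$ forces $x$ exactly when one of $S+(x,+)$ and $S+(x,-)$ is inconsistent. For the labeler, take the points in order and give each a label that keeps the sample consistent. ∎

**The Number of Tests:** Proposition 3.2 may spend tests on every example. To do better, we isolate a few essential examples and reverse only those.

**Proposition 3.3** *Let $S$ be consistent and force $x$, and let $1\le k\le m=|S|$. With $O(k\log(2m/k))$ tests one can find $F\subseteq T\subseteq S$ such that $T$ forces $x$, every member of $F$ is essential in $T$, $|F|\le k$, and either $|F|=k$ or $F=T$.*

**Proof:** Split $S$ into $k$ blocks of size at most $\lceil m/k\rceil$. Start with $T=S$ and $F=\emptyset$, and process the blocks in turn.

Let $e_1,\dots,e_b$ be the members of the current block that lie in $T\setminus F$. If $T$ still forces $x$ without all of them, delete them and pass to the next block. Otherwise use binary search to find $i$ such that deleting $e_1,\dots,e_{i-1}$ preserves forcing but deleting $e_1,\dots,e_i$ does not. Delete $e_1,\dots,e_{i-1}$, put $e_i$ in $F$, and continue with the same block.

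Stop when $|F|=k$ or when the blocks are exhausted, in which case $F=T$. An essential example stays essential as other examples are deleted. At most $k$ tests finish a block, and each member of $F$ costs $O(\log(2m/k))$ tests. ∎

**Proposition 3.4** *Let $T$ be consistent and force $x$, and let $F$ be a set of examples essential in $T$. Let $T=T_0,T_1,\dots,T_\ell$ be samples, each obtained from its predecessor by reversing the label at one point of $F$. With at most $3\ell+1$ tests, all on consistent samples, one can either compute $T(x)$ or establish that every $T_i$ is consistent.*

**Proof:** We maintain the invariant that $T_0,\dots,T_i$ are consistent and force $x$ with alternating labels. Let $u$ be the point to be reversed next. For $j\le i$, let $T_j'$ be $T_j$ with its example at $u$ deleted. These samples are all consistent. Test $T_i'$.

Suppose that $T_i'$ does not force $x$. By Proposition 3.1, $T_{i+1}$ is consistent, so test it. If it forces $x$, the invariant extends to $i+1$. If not, $(T_i,T_{i+1})$ is a break, which gives $T_i(x)$ and hence $T(x)$.

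Suppose instead that $T_i'$ forces $x$. The sample $T_0'$ does not, since the example at $u$ is essential in $T_0$. Find the least $j\geq 1$ for which $T_j'$ forces $x$. The samples $T_j'$ and $T_{j-1}'$ are distinct, so they differ in exactly one label. They form a break. This gives $T_j'(x)=T_j(x)$, and hence $T(x)$.

Each step uses at most two tests. The search for $j$ happens at most once and uses at most $\ell$ tests, and the break uses one. ∎

**Theorem 3.2** *Let $C$ have VC-dimension at most $d$, and let $S$ be a consistent sample of $m\ge d\ge1$ examples. Using at most one labeler call, $\mathrm{classify}(S,x)$ can be computed*

1. *by a zero-error algorithm, which need not know $d$, with an expected $O(d\log(2m/d))$ unanimity tests;*
2. *by a deterministic algorithm, given $d$, with $O(\min\{m,2^d\}+d\log(2m/d))$ unanimity tests.*

**Proof:** Test $S$, and answer "?" if it does not force $x$. Assume from now on that it does.

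For part 1, run stages $k=1,2,4,\dots$, with $k$ capped at $m$. In stage $k$, apply Proposition 3.3 to $S$. If $F=T$, finish by Proposition 3.2 with at most $2k+1$ tests. This always happens when $k=m$.

Otherwise $|F|=k$. Choose a uniformly random labeling of the points of $F$. Move from $T$ to that labeling by at most $k$ single reversals, and apply Proposition 3.4 to this sequence. If it returns $T(x)=S(x)$, we are done.

The stage can fail only if the random labeling is consistent. For $k\ge10d$, Sauer's lemma bounds the probability of this by

$$(3k/d)^d\,2^{-k}\le 2^{-k/2}\le 1/32 .$$

Stage $k$ costs $O(k\log(2m/k))$ tests. The stages with $k\le20d$ therefore cost $O(d\log(2m/d))$ in total. Each later stage follows a stage that fails with probability at most $1/32$, and its cost bound is at most twice as large. The expected total is $O(d\log(2m/d))$.

For part 2, use Proposition 3.2 if $m\le2^d$. Otherwise apply Proposition 3.3 with $k=d+1$, and again finish by Proposition 3.2 if $F=T$. In the remaining case, list all $2^{d+1}$ labelings of the points of $F$ in Gray-code order, starting from the labeling in $T$. Consecutive labelings differ at one point. One of them is inconsistent, because $d+1$ points cannot be shattered. Proposition 3.4 therefore returns $T(x)$ after $O(2^d)$ tests. ∎

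**The Size of the Samples:** So far the subroutines may receive samples as large as the input. We now remove that requirement. A yes/no answer supplies no concept to compare with the remaining data, so we build a substitute.

The *random completion* of a consistent sample along points $z_1,\dots,z_s$ considers the points in order. Whenever the current sample does not force $z_i$, it adds $z_i$ with a fair random label. This takes two consistency calls per point. The result is consistent and forces every $z_i$. The next proposition is a randomized form of the halving argument (Littlestone 1988).

**Proposition 3.5** *If $C$ induces at most $N$ labelings on $z_1,\dots,z_s$, the expected number of added examples is at most $\log N$.*

**Proof:** Different runs force different labelings of the list, so there are at most $N$ runs. A run with $K$ additions has probability $2^{-K}$. The expectation of $K$ is thus the entropy of a distribution on at most $N$ outcomes. ∎

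**Theorem 3.3** *Suppose we are given bounds $d\ge1$ and $h\ge2$ on the VC-dimension and Helly number of $C$. Consistency of any sample $S$ of $m\ge2$ examples can be decided by a zero-error algorithm with either of the following costs.*

1. *An expected $O(hm\log m)$ consistency calls, each on at most $q_0=O(dh\log h)$ examples, and $m\cdot\mathrm{poly}(d,h,\log m)$ expected further operations.*
2. *For any $q$ above a threshold of order $h+d\log h$, an expected*
$$m\log m\cdot\mathrm{poly}(d,h)\cdot\exp\big(O(dh\log h/q)\big)$$
*consistency calls, each on at most $q$ examples. Here we bound only the calls, not the running time.*

**Proof of part 1:** Give every example of $S$ weight 1. In each round let $\mu$ be the distribution proportional to the weights, and do the following. The numbers $r,s=O(dh\log h)$ are fixed below.

- Draw $r$ examples independently from $\mu$ to form $R$. If $R$ is inconsistent, report that $S$ is inconsistent.
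- Draw $s$ further examples from $\mu$. Let $T$ be the random completion of $R$ along their points.
- Compute $G=\{e\in S: T+\bar e\text{ is inconsistent}\}$. If $\mu(S\setminus G)\le1/(2h)$, call the round *successful* and double the weights outside $G$.

After $\lceil6h\ln m\rceil$ successful rounds, report that $S$ is consistent.

*Correctness.* Every member of the nonempty set $C_T$ agrees with $G$, so $G$ is consistent. Suppose $S$ is inconsistent, and fix an inconsistent subsample $A$ of at most $h$ examples. No $G$ contains $A$. After $t$ successful rounds some member of $A$ therefore has weight at least $2^{t/h}$. The total weight is at most $m\exp(t/(2h))$. Hence $t(\ln2-\tfrac12)\le h\ln m$, which gives $t<6h\ln m$. The algorithm never reports that this $S$ is consistent.

*Progress.* The error sets $\{e\in S:c\text{ disagrees with }e\}$, for $c\in C$, form a family of VC-dimension at most $d$. By the net theorem we can choose $r=O(dh\log h)$ so that, with probability at least $3/4$, every concept agreeing with $R$ has error at most $1/(4h)$ under $\mu$.

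Now fix a consistent $R$. Let $p_i$ be the $\mu$-mass of the examples whose points are unforced after $i$ steps of the completion. Step $i+1$ adds an example with conditional probability $p_i$, and the $p_i$ do not increase. Proposition 3.5 and Sauer's lemma give

$$s\,\mathbb E[p_s]\le\sum_{i=0}^{s-1}\mathbb E[p_i]\le d\log(3s/d).$$

Choose $s=O(dh\log h)$ so that $\mathbb E[p_s]\le1/(16h)$. Then $p_s\le1/(4h)$ with probability at least $3/4$.

Take any $c\in C_T$. An example outside $G$ either has an unforced point or is misclassified by $c$. So each round halts or succeeds with probability at least $1/2$.

*Cost.* The expected number of rounds is $O(h\log m)$. Each makes at most $1+2s+m$ calls on at most $q_0=r+s+1$ examples. We may assume $m>q_0$, since otherwise one call suffices. The weights have $O(h\log m)$ bits, which gives the bound on the further operations. ∎

**Proof of part 2:** We simulate each call of part 1. Let $S'$ be its sample, and assume $q<|S'|\le q_0$. Put

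$$N=(3q_0/d)^d,\qquad \lambda=\lceil4\log N\rceil+1=O(d\log h),\qquad j=\lfloor(q-\lambda)/h\rfloor .$$

Take the threshold for $q$ to be $2(\lambda+h)$, so that $j\ge q/(2h)$. Let $\beta=(4N)^{-1/j}$.

Maintain a family $\mathcal A$, initially all $h$-element subsamples of $S'$. In each round draw $j$ members of $\mathcal A$ uniformly and independently, and let $R$ be their union. If $R$ is inconsistent, so is $S'$, and we stop. Otherwise randomly complete $R$ along the points of $S'$. Abandon the round if this needs more than $\lambda-1$ additions, so that every call has at most $q$ examples.

A finished completion forces a consistent labeling of the points of $S'$. Read it off, and delete from $\mathcal A$ every member that agrees with it. If $\mathcal A$ becomes empty, $S'$ is consistent by the Helly bound.

By Proposition 3.5 and Markov's inequality, a round is abandoned with probability at most $1/4$. A labeling that agrees with less than a $\beta$ fraction of $\mathcal A$ agrees with $R$ with probability at most $\beta^j$. The probability that any such consistent labeling does so is at most $N\beta^j=1/4$. Thus, with probability at least $1/2$, the round stops or deletes at least a $\beta$ fraction of $\mathcal A$.

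Initially $|\mathcal A|\le q_0^h$, so the expected number of rounds is $O(h\log q_0/\beta)$. Each makes $O(q_0)$ calls, and $1/\beta=\exp(O(dh\log h/q))$. ∎

**Corollary 3.1** *Given $d$, $h$ and a labeler, $\mathrm{classify}(S,x)$ can be computed with zero error for any sample $S$ of $m\geq2$ examples. The expected number of unanimity tests is $m\log m\cdot\mathrm{poly}(d,h)$, and each is on a consistent sample of $O(dh\log h)$ examples.*

**Proof:** Apply part 1 of Theorem 3.3 to $S+(x,+)$ and $S+(x,-)$. Answer each consistency call as in the proof of Theorem 3.1. ∎

## 4 Other Version-Space Operations

Hirsh, Mishra and Pitt (1997, Theorem 4.1) also proved that deciding $C_S\subseteq C_{S'}$ is tractable if and only if consistency is. Their converse compares a version space with an empty one. For classes with a labeler, Theorem 3.1 removes the need for empty version spaces here as well.

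**Subset and Equality:** Given consistent samples $S$ and $S'$, these operations decide whether $C_S\subseteq C_{S'}$, or whether $C_S=C_{S'}$.

**Redundancy:** Given a consistent sample $S$ and $e\in S$, this operation decides whether retracting $e$ leaves the version space unchanged.

**Selective Sampling:** This operation reads a stream of points labeled by some concept in $C$. It requests a label exactly when the labels requested so far do not force the current point. It need not output any prediction.

**Theorem 4.1** *Let $C$ have an efficient labeler. Each of subset testing, equality testing, redundancy testing and selective sampling, required to be correct only on consistent data, can be performed efficiently if and only if the consistency problem for $C$ is efficiently solvable.*

**Proof:** Consistency gives subset testing by the theorem just cited. Subset testing gives equality testing, which gives redundancy testing. Consistency also gives a unanimity test, and hence selective sampling. By Theorem 3.1 it remains to derive a unanimity test from redundancy testing and from selective sampling.

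Let $S$ be consistent, and suppose $x$ does not occur in it. For each label $y$, ask whether $(x,y)$ is redundant in $S+(x,y)$, stopping the algorithm at its polynomial time bound. If $S$ does not force $x$, both samples are consistent and both answers are no. If $S$ forces $x$, the run with $y=S(x)$ answers yes. So $S$ forces $x$ exactly when at least one run answers yes.

For selective sampling, present the points of $S$ and answer any label requests from $S$. The examples not requested are already forced, so the resulting version space is $C_S$. Now present $x$ and see whether its label is requested. ∎

## 5 Example Concept Classes

**When Unanimity Is Hard:** Consistency for $k$-term DNF formulas is NP-hard for every fixed $k\ge2$ (Pitt & Valiant 1988), and any fixed term serves as a labeler. Unless P = NP, this class has no efficient unanimity test and supports none of the operations of Theorem 4.1 efficiently. This remains so although the data are promised to be consistent.

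**Both Hypotheses Are Needed:** The preceding class has a labeler but a hard consistency problem. In the other direction, let $X$ be the set of Boolean formulas, and let the only concept be the set SAT of satisfiable ones. The unanimity test always says yes, yet consistency is NP-hard.

Nor can the forced label replace the unanimity bit. Let $C$ consist of all subsets of SAT, so that $\emptyset\in C$. Any forced point outside the sample is negative, so the forced label is trivial to give whenever there is one. Consistency is again NP-hard.

**Hidden Parities:** These classes show that both parts of Theorem 3.2 are optimal.

**Theorem 5.1** *Let $7\le d\le m$ and $m\ge12$. Consider algorithms that use unanimity tests to classify a point from a consistent sample of at most $m$ examples, for every class of VC-dimension at most $d$ that contains $\emptyset$.*

1. *An algorithm that is correct with probability at least $2/3$ needs $\Omega(d\log(2m/d))$ tests.*
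2. *A deterministic algorithm also needs at least $\min\{m,2^{d-1}\}$ tests.*

By Markov's inequality, part 1 also bounds the expected number of tests of a zero-error algorithm. A labeler does not help, since it may always return the all-negative labeling.

**Proof of part 1:** Let $k=2r+4$ be the largest even integer not exceeding $\min\{d-1,m/2\}$. Then $r\ge1$ and $r=\Omega(d)$. The space is $U\cup\{x\}$ with $|U|=m$, and $S$ labels all of $U$ positive.

For each $k$-element set $Z\subseteq U$ we define classes $C^0_Z$ and $C^1_Z$. In both, a concept $c$ contains an arbitrary subset of $Z$, and contains all or none of $U\setminus Z$. The label of $x$ depends on $w=|c\cap Z|$.

- In $C_Z^0$, $x\in c$ if and only if $w$ is odd.
- In $C_Z^1$, the same rule holds for $w\le r+2$, and the opposite rule holds for $w\ge r+3$.

Each class contains $\emptyset$ and has $2^{k+1}\le2^d$ concepts. The sample $S$ forces $x$ to be negative in $C^0_Z$ and positive in $C^1_Z$.

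Write $Z^*=Z\cup\{x\}$. For a test $(T,t)$, let $D$ be the set of points of $T$. Let $O_Z$ answer yes exactly in these cases:

- $t\in D$;
- $t\in U\setminus Z$ and $D$ meets $U\setminus Z$;
- $t\in Z^*$ and $Z^*\setminus\{t\}\subseteq D$.

This is a valid unanimity test for $C^0_Z$, whose only constraint on $Z^*$ is a parity equation.

Call $(T,t)$ *revealing* if the positive points of $T$ in $U$, or its negative points in $U$, form a subset of $Z$ of size at least $r$. We claim that $O_Z$ gives an allowed answer for $C^1_Z$ on every test that is not revealing.

It suffices to consider $T$ consistent with $C^1_Z$ and $t\in Z^*\setminus D$, as the other cases are immediate. Such a $T$ uses at most one label on $U\setminus Z$. Hence there is a label $y$ that it uses, within $U$, only on $Z$. Since the test is not revealing, fewer than $r$ points of $Z$ have label $y$ in $T$.

On labelings in which at most $r+1$ points of $Z$ have label $y$, the constraint of $C^1_Z$ is a single parity equation on $Z^*$. If $t$ is the only point of $Z^*\setminus D$, this equation forces $t$. If there is another point $t'$, give all remaining points of $Z^*\setminus D$ the label $-y$. Either label for $t$ can then be completed by a label for $t'$ that satisfies the equation, so $t$ is not forced. This proves the claim.

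Give $C^1_Z$ a unanimity test that agrees with $O_Z$ on all tests that are not revealing. Fix the coins of an algorithm making at most $Q$ tests. Its decision tree has fewer than $2^Q$ test nodes. For uniformly random $Z$, each is revealing with probability at most $2(k/m)^r$. The outputs on the two classes therefore differ with probability at most $2^{Q+1}(k/m)^r$.

Correctness requires this probability, averaged over the coins, to be at least $1/3$. Thus $Q\ge r\log(m/k)-3$, and clearly $Q\ge1$. Since $\log(m/k)\ge\frac12\log(2m/d)$, the bound follows. ∎

**Proof of part 2:** Let $k=\min\{m,2^{d-1}\}$ and $|U|=k$, and let $S$ label $U$ positive. For $Z\subseteq U$, let $L_Z$ consist of all $c\subseteq U\cup\{x\}$ such that $x\in c$ exactly when $|c\cap Z|$ is odd. A valid test for $L_Z$ answers yes exactly in the first and third cases listed for $O_Z$.

Suppose an algorithm always makes fewer than $k$ tests, and run it with the answers for $L_U$. The answers for $L_U$ and $L_{U\setminus\{z\}}$ differ only when the complement of $D$ in $U\cup\{x\}$ is $\{t,z\}$, where possibly $t=z$. A given test has this property for at most one $z$. Hence the run is the same for $L_U$ and some $L_{U\setminus\{z\}}$. These classes give opposite values to $S(x)$, so the algorithm errs on one of them, say $L$.

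Now pass to a subclass of $L$. Keep $\emptyset$ and the concept that agrees with $S$. For each test answered no on a sample consistent with $L$, keep two concepts that witness the answer. All answers remain allowed, and $S(x)$ is unchanged. The subclass has at most $2k\le2^d$ concepts, so its VC-dimension is at most $d$. The algorithm errs on it. ∎

**One Point per Row:** Our last classes show that the product $dh$ in Theorem 3.3 is unavoidable.

**Theorem 5.2** *Let $d,q\ge1$ and $h\ge2$. Consider an algorithm that uses consistency calls on at most $q$ examples. Suppose it classifies correctly with probability at least $2/3$ for every class that contains $\emptyset$ and has VC-dimension at most $d$ and Helly number at most $h$. Then, on some consistent sample of at most $2q+d$ examples, its worst-case number of calls is at least*

$$\frac13\exp\left(\frac{d(h-1)}{4q+2d}\right).$$

**Proof:** The space consists of $x$ and a grid with $d$ rows of $s=\lceil2q/d\rceil$ points. Let $C$ contain $\emptyset$ and all sets $B\cup\{x\}$, where $B$ is a set of grid points with at most one in each row. Draw $h-1$ grid points uniformly and independently to form $A$. Let $C^A$ contain $\emptyset$ and the members of $C$ that meet $A$.

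Let $S$ label the whole grid negative. Then $\mathrm{classify}(S,x)$ is "?" for $C$ and "−" for $C^A$.

A shattered set of two or more points omits $x$ and has at most one point in each row. Both classes therefore have VC-dimension at most $d$. A sample is inconsistent with $C$ exactly when it contains both labels of one point, two positive points in one row, or $(x,-)$ together with a positive grid point. Each of these obstructions has size 2.

Say that a sample $T$ *blocks* a grid point if it labels that point negative, or labels another point in the same row positive. Suppose $T$ is consistent with $C$ but not with $C^A$. Then $T$ has a positive example and does not contain $(x,-)$. It also blocks every $a\in A$. Otherwise its positive points, together with $a$ and $x$, would form a member of $C^A$ that agrees with $T$.

One positive example and one blocking example for each $a\in A$ are together inconsistent with $C^A$. So $C^A$ has Helly number at most $h$.

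Now fix a sample $T$ of at most $q$ examples that is consistent with $C$. At most $q/s\le d/2$ rows are entirely negative, and every other row has an unblocked point. At least a $1/(2s)$ fraction of the grid is thus unblocked. The probability that $T$ blocks all of $A$ is at most

$$p=\exp\big(-(h-1)/(2s)\big)\le\exp\big(-d(h-1)/(4q+2d)\big).$$

A sample inconsistent with $C$ is also inconsistent with $C^A$. Run the algorithm on $C$, where its calls are independent of $A$. If it makes at most $Q$ calls, then with the same coins its run on $C^A$ differs with probability at most $Qp$. Correctness requires $Qp\ge1/3$. ∎

A unanimity test on fewer than $q$ examples can be simulated by two such calls, so the bound also holds for unanimity tests, up to a factor of 2. Throughout the range of part 2 of Theorem 3.3, the exponential factors in the upper and lower bounds have exponents within a factor $O(\log h)$ of each other. We do not know whether this factor can be removed.
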